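# The Price of a Slow Opponent in the Lob-Pass Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kilian, Lang and Pearlmutter (1994) play the lob-pass game by a binary search for the lob rate at which the two shots pay equally. The search needs only to learn which shot is better at each rate it queries. But the cumulative lob rate moves by at most $1/t$ on play $t$, so a real player must also pay to travel between queries. We ask what this travel costs when the payoffs are unknown Lipschitz curves and regret is the total squared gap between them over $T$ plays. If the gap is monotone, travel costs only a constant factor: the optimal regret is $\Theta(\log T)$, however flat or irregular the crossing. If the curves are only known to cross once, the optimal regret is $\Omega(\log^2T/\log\log T)$, although a player who could jump between rates would suffer $O(\log T\log\log T)$. A sweeping algorithm nearly meets this lower bound, with regret $O(\log^2T)$ for any number of crossings.

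## 1 Background

In the lob-pass game of Abe and Takeuchi (1993), each play is a lob or a pass. Let $r_s$ be the fraction of lobs before play $s$, with $r_1$ arbitrary. A lob scores with probability $f_{\rm lob}(r_s)$ and a pass with probability $f_{\rm pass}(r_s)$. The opponent is slow, in that $|r_{s+1}-r_s|\le 1/s$.

We let the payoffs be unknown $\Lambda$-Lipschitz functions whose *gap* $g=f_{\rm pass}-f_{\rm lob}$ satisfies $g(\eta)\le0\le g(1-\eta)$. The constants $\Lambda\ge1$ and $0<\eta\le1/4$ are known. The opponent is *single-crossing* if $g\le0$ to the left of some zero $\theta$ and $g\ge0$ to its right. It is *monotone* if $g$ is nondecreasing, as it is whenever each shot loses value with use. Our regret is
$$R_T=\sum_{s\le T}g(r_s)^2 .$$
For straight lines with matching shoulders, $g(r)^2$ divided by the slope of $g$ is the per-play regret charged by Kilian et al. (1994). For general curves, $R_T$ measures the failure to equalize the two payoffs, and we make no claim about the score.

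Kilian et al. obtain logarithmic regret for lines whose slopes are bounded away from zero. They charge each query for the plays made at the queried rate, but the plays needed to reach that rate do not enter their analysis. Does the journey matter? We show that the answer depends on monotonicity.

| Opponent | Movement of the rate | Minimax expected regret |
|---|---|---|
| monotone | slow | $\Theta(\log T)$ |
| single-crossing | unrestricted | $O(\log T\log\log T)$ |
| single-crossing, or general | slow | $\Omega(\log^2T/\log\log T)$ and $O(\log^2T)$ |

The first and last rows are our contribution. The middle row is essentially the first footnote of Kilian et al., and we prove it for comparison. The factor $\log\log T$ in the last row remains open.

Takeuchi, Abe and Amari (2000) study the linear game further. Hiraoka and Amari (1998) treat nonlinear payoffs, and under their assumptions lose $O(T^\epsilon)$ points. In stochastic approximation, Lai and Robbins (1979) obtain logarithmic squared error when the derivative at the root is positive. Bisection methods adapt to flat crossings (Yu, Banerjee and Ritov, 2025) and attain the optimal final error for monotone means (Karp and Kleinberg, 2007; Cheshire, Ménard and Carpentier, 2020), but they move freely between queries.

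Throughout, $L=\ln T$ and $T$ is large. The positive constants $c,C$ depend only on $\eta$ and $\Lambda$, and may change from line to line.

## 2 A Lower Bound

A narrow hill in the graph of $g$ is cheap to cross early in the game and expensive to cross later. The player must keep visiting the far side of any hill it has not noticed, since the root may lie there behind a fainter hill. So it has to notice the hill in time, and noticing a well hidden hill costs $\Omega(\log T)$. We arrange for this to happen $\Omega(\log T/\log\log T)$ times.

**Theorem 2.1** *For every player, even one who knows $T$, some single-crossing opponent forces $\mathbb E R_T\ge cL^2/\ln L$.*

**Proof.** We may assume that $\mathbb ER_T\le L^2$ against every single-crossing opponent. Take $f_{\rm pass}=(1+g)/2$ and $f_{\rm lob}=(1-g)/2$. Put $Y_s=1$ if play $s$ is a pass that scores or a lob that fails, and $Y_s=-1$ otherwise. Then $Y_s$ has conditional mean $g(r_s)$ whichever shot is made. If $|\tilde g|\le1/2$, the chain rule gives
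$$\mathrm{KL}(P_g\|P_{\tilde g})\le 2\,\mathbb E_g\sum_s (g-\tilde g)^2(r_s)\tag{1}$$
for the record of play up to any bounded stopping time. By Pinsker's inequality, two laws with divergence $o(1)$ agree on all events up to $o(1)$.

*The opponents.* Set
$$n=\lfloor T^{1/20}\rfloor,\quad Q=\lceil L^4\rceil,\quad d=\Big\lfloor \frac{L}{100\ln L}\Big\rfloor,\quad \tau_i=\lceil T^{1/5}\rceil Q^{4i},\quad \varepsilon=T^{-1/4}.$$
Then $\tau_{d+1}\le T^{2/5}$. Divide $[1/2,3/4]$ into $3d$ intervals of width $w=1/(12d)\ge1/L$. Name them $A_1,B_1,Z_1,A_2,B_2,Z_2,\dots$ from right to left, and divide each $Z_i$ into $n$ equal slots.

*Hill $i$* is a symmetric tent of height $\sqrt{n/\tau_i}$ on a uniformly random slot of $Z_i$. The slots of different hills are independent. *Barrier $i$* is a symmetric tent of height $1/(Q\sqrt{\tau_i})$ on $B_i$. The *floor rooted at $\theta$* is the function $r-\theta$ clipped to $[-\varepsilon,\varepsilon]$. Consider the laws produced by the following gaps.

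- $P$: the floor rooted at $1/4$, plus all $d$ hills.
- $P_i'$: the floor rooted at the center of $A_i$, plus hills $1,\dots,i-1$, minus barrier $i$.
- $P_i$: hills $1,\dots,i$ alone.

The gaps behind $P$ and $P'_i$ are 1-Lipschitz and single-crossing. The laws $P_i$ serve only for comparison. Every $o(1)$ below is uniform in $i$.

*The toll.* Suppose that under $P$ or $P_i'$, at a time $s\le T/2$, a tent of height $h$ and base $\omega$ lies between the player and the root. If the player never afterwards comes within $\varepsilon$ of the root, it pays at least $\sqrt T/2$. Otherwise it crosses the middle half of the tent in steps of at most $1/s$, and pays at least $(h^2/4)(\omega s/2-1)$.

For hill $i$ with $s\ge\tau_iQ$, and for barrier $i$ with $s\ge\tau_iQ^3$, the latter amount is at least $wQ/8-1\ge L^3/9$. By Markov's inequality, the probability of being caught in either way is $o(1)$.

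Let $E_i$ be the event that $r_s$ is at or beyond the right end of $Z_i$ for some $s\in[\tau_iQ,\tau_iQ^3]$. We have shown that
$$P(E_i)=o(1),\qquad P_i'(E_i)=1-o(1).$$
Stop the record as soon as $E_i$ is decided. At most $\tau_iQ$ outcomes have then been observed on barrier $i$. By (1), the divergence between $P'_i$ and $P_{i-1}$ on the stopped record is $O(1/Q+T^{2/5}\varepsilon^2)=o(1)$. Hence
$$P_{i-1}(E_i)=1-o(1).\tag{2}$$

*The cost of noticing.* We use the standard second-moment argument for sparse detection (see Ingster and Suslina, 2003). Let $\psi_u$ be hill $i$ placed in slot $u$, and put $V_u=\sum_{s\le\tau_iQ^3}\psi_u(r_s)^2$. Let $\ell_u$ be the product of $1+\psi_u(r_s)Y_s$ over those $s\le\tau_iQ^3$ for which $\sum_{s'\le s}\psi_u(r_{s'})^2\le\frac12\ln n$. When $V_u\le\frac12\ln n$, this is the likelihood ratio for adding $\psi_u$ to the gap.

Under $P_{i-1}$, outcomes in $Z_i$ are fair. Thus $\mathbb E\ell_u=1$. For $u\ne u'$ we have $\mathbb E\ell_u\ell_{u'}=1$, because no play changes both products. Also $\mathbb E\ell_u^2\le\sqrt n$, because each factor has conditional second moment at most $\exp(\psi_u(r_s)^2)$. So the average $\bar\ell$ over slots has mean 1 and variance at most $n^{-1/2}$. Writing $V$ for $V_u$ at the true slot, (2) gives
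$$P_i\big(E_i^c,\ V\le\tfrac12\ln n\big)\le \mathbb E_{P_{i-1}}[\bar\ell\,;E_i^c]\le P_{i-1}(E_i^c)+n^{-1/4}=o(1).$$

Finally, fix the first $i$ slots and average (1) over the others. Through time $\tau_iQ^3$ this gives
$$\mathrm{KL}(P_i\|P)\le4\tau_iQ^3(\varepsilon^2+1/\tau_{i+1})=o(1).$$
Together with $P(E_i)=o(1)$, this yields $P(V\le\frac12\ln n)=o(1)$. Under $P$ the regret incurred in $Z_i$ is at least $V$. Summing over $i$ gives $\mathbb E_PR_T\ge(\frac12-o(1))\,d\ln n$, and some choice of slots attains this average. □

## 3 An Algorithm with Logarithmic Regret

We first group the plays into rounds. Write $r(x)=\eta+(1-2\eta)x$ for $x\in[0,1]$, and put $v=\eta/2$ and $b_0=\lceil4/\eta\rceil$. Round $t$ consists of $b_0$ plays. It begins at a position $x_t$, with $\lfloor(t-1)b_0r(x_t)\rfloor$ lobs made so far. At its start we may choose any $x_{t+1}\in[0,1]$ with
$$|x_{t+1}-x_t|\le v/t.$$
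The required number of lobs is within 1 of $b_0r(x_t)+tb_0(r(x_{t+1})-r(x_t))$, which lies in $[2,b_0-2]$. So the round is feasible and contains both shots. Throughout the round the true rate is within $2/(t-1)$ of $r(x_t)$.

From now on $g(x)$ abbreviates $g(r(x))$. Let $Y_t\in[-1,1]$ be the score of the round's first pass minus that of its first lob. Its conditional mean is $g(x_t)+\beta_t$, with $|\beta_t|\le C/t$. We hold the position at 0 until a constant round $t_0$, chosen so that
$$\sum_{t\ge t_0}\beta_t^2\le1/64.\tag{3}$$
All later sums over rounds start at $t_0$. Since $R_T\le C+C\sum_{t\le T}g(x_t)^2$, it suffices to bound this last sum.

*The search.* We use the backtracking walk of Feige, Raghavan, Peleg and Upfal (1994) on the dyadic intervals, starting at $[0,1]$. A move at $[a,b]$ queries the sign of $g$ at $a$, at $b$, and at the midpoint. The points 0 and 1 receive the answers $-$ and $+$ without play. If the answers at $a$ and $b$ are $-$ and $+$, we descend to the left half when the midpoint's answer is $+$, and to the right half when it is $-$. Otherwise we return to the parent interval.

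*A query.* To query $z$, we move toward it at full speed and rest on arrival. Meanwhile two funds bet on the outcomes, in the manner of the mixture martingales of Robbins (1970). The *plus fund* bets in rightward and resting rounds. Its wealth is the average of
$$\exp\sum_{t}(\lambda_tY_t-\lambda_t^2)$$
over a population of gamblers, each with its own predictable stakes $\lambda_t\in[0,1/3]$. The *minus fund* is its mirror image under $x\mapsto1-x$ and $Y\mapsto-Y$. The query ends as soon as a fund has 60 times the wealth it had when the query began, and the sign of that fund is the answer. Thus a journey can be abandoned on the way. Wealth is never reset, so what is learned about the curve in one query reduces the cost of later ones.

*The gamblers.* A gambler of the plus fund keeps a set of *marks*, each with a *level* in $\{0,1,\dots,\infty\}$. In a betting round it stakes $2^{-\ell}/3$, where $\ell$ is the level of the nearest mark $\hat x_t\le x_t$. If there is no such mark it stakes nothing.

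The population is the law of the following random construction. Each *offset* is an independent integer $k$ with probability proportional to $(1+|k|)^{-2}$.

1. Choose $J\ge0$ with probability $2^{-J-1}$. Starting from $e_0=0$ and $p_0=1$, draw an initial list of marks $p_1,\dots,p_J$ by
$$e_j=e_{j-1}+\text{offset},\qquad p_j=2^{-e_j}\big(\lfloor2^{e_j}p_{j-1}\rfloor+\text{offset}\big).$$
Afterwards, add each new query point as a mark when it is posed.
2. As each mark is added, choose its level by one of four equally likely rules: $\infty$, an offset, its left neighbor's level plus an offset, or its right neighbor's level plus an offset. A negative or undefined result is replaced by $\infty$.

The player averages over this construction. It does not need to know $T$. We make no claim of computational efficiency.

The analysis rests on two facts. The funds gain only a constant factor per query. But if the player spends long where $|g|$ is large, gamblers with a good sketch of the curve become rich. The appendix shows that, for monotone $g$, a good enough sketch of everything visited in $m$ queries has probability $e^{-O(m+L)}$.

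**Theorem 3.1** *Against every monotone opponent, the algorithm satisfies $R_T\le C(\ln T+Z^*)$ simultaneously for all $T\ge2$, where $\Pr(Z^*>z)\le3e^{-z}$. In particular, $\mathbb ER_T=O(\log T)$.*

**Proof.** Suppose that $m\ge1$ queries have begun by round $T$. Take the initial list supplied by lemma 6.4, and give every mark the correct level defined before lemma 6.3. By those two lemmas, the gamblers who do this have total probability at least $e^{-C(m+L)}$.

Their stakes satisfy $\lambda_t\le g_+(x_t)/3$ by monotonicity, where $g_+=\max(g,0)$. In betting rounds they also satisfy $g_+(\hat x_t)^2\le36\lambda_t^2+T^{-2}$. Lemmas 6.2 and 6.4 now bound $\sum g_+(x_t)^2$. Adding the mirror-image bound gives, for every $T$,
$$\sum_{t\le T}g(x_t)^2\le C(m+\ln T+Z^++Z^-).\tag{4}$$

By lemma 6.1, after $C(L+Z)$ queries the player remains within $1/T$ of a zero of $g$. The subsequent rounds up to $T$ cost $O(1)$ in total. Apply (4) at the end of these queries or at $T$, whichever comes first, and take $Z^*=\max(Z,Z^+,Z^-)$. □

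The order $\log T$ is already necessary for lines, by a standard argument. Use the payoffs of section 2 with gap $r-\theta$, where $\theta$ ranges over $n=\lfloor T^{1/4}\rfloor$ equally spaced points of $[1/4,3/4]$. Suppose $\mathbb ER_T\le L$ for each $\theta$. Then with probability $1-o(1)$, most plays are closer to $\theta$ than to any other candidate. These $n$ events are disjoint, so one of them has probability at most $1/n$ when the gap is identically zero. Now (1) gives $2\,\mathbb ER_T\ge(1-o(1))\ln n$ for that $\theta$.

## 4 An Algorithm for Arbitrary Curves

Theorem 2.1 suggests that, without monotonicity, the player should keep inspecting all the ground it may later have to cross. Our second algorithm does this by sweeping back and forth. It is given $T$ and uses the rounds of section 3.

After each step the player makes a *probe*, a pause of random length that may produce a *signal* of the sign of $g$. With probability $2^{-k}/(2L)$, for $0\le k\le\lceil6L\rceil$, the probe has scale $k$. With the remaining probability it does nothing. A probe of scale $k$ rests for successive batches of $n=2^k,2^{k+1},\dots$ rounds. Let $M$ be the mean of $Y_t$ over the latest batch.

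- If $nM^2\ge8L$, the probe stops and signals the sign of $M$.
- Otherwise, if $|M|<2^{-k/2}$, it stops silently.
- Otherwise it takes the next batch.

Spreading effort evenly over scales is a familiar way to find coins of unknown bias and rarity (see Jamieson, Haas and Recht, 2016).

**Lemma 4.1** *A probe at $x$ has expected duration $O(1)$, and signals with probability at least*
$$p(x)=\frac{(g(x)^2-64T^{-4})_+}{512L}.$$
*Each batch signals the sign opposite to that of $g(x)$ with probability at most $2T^{-2}$.*

**Proof.** Write $g=g(x)$. By (3) and Cauchy–Schwarz, the mean of $\beta_t$ over a batch is at most $1/(8\sqrt n)$ in absolute value. The Azuma–Hoeffding inequality then gives $\Pr(|M-g|\ge a)\le2e^{-na^2/4}$ for all $a>0$. This proves the last claim.

Put $\lambda=2^{-k/2}$. If $|g|\le\lambda/2$, the probe continues after a batch of size $n$ with probability at most $2e^{-n\lambda^2/16}$. Its expected duration is then $O(2^k)$. If $|g|>\lambda/2$, it continues after a batch of size $n\ge32L/g^2$ with probability at most $2e^{-ng^2/16}$. Its expected duration is then $O(2^k+L/g^2)$. Averaging with weights $2^{-k}/(2L)$ gives $O(1)$, since the second case requires $2^{-k}<4g^2$.

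If $g^2\ge64T^{-4}$, some scale has $g^2/128<2^{-k}\le g^2/64$. At this scale a silent stop requires $|M-g|\ge7\lambda$. The total probability of this is at most $\sum_{j\ge0}2e^{-49\cdot2^j/4}<1/2$. Every probe stops once $n\ge8L2^k$, so the bound $p(x)$ follows. □

The algorithm keeps a bracket $[a,b]$, initially $[0,1]$. A rightward sweep starts at $a$ and repeats the following *stage*: spend one round stepping toward $b$ at full speed, and then probe. A signal $-$ moves $a$ to the current position. A signal $+$ moves $b$ there. The sweep ends when a stage finishes at $b$. A leftward sweep follows, symmetrically, and so on.

**Theorem 4.2** *Against every opponent of section 1, with any number of crossings, the sweeping algorithm has $\mathbb ER_T=O(\log^2T)$.*

**Proof.** A wrong signal occurs by round $T$ with probability at most $2/T$, and so contributes $O(1)$ to the expected regret. Until one occurs, $g(a)\le0\le g(b)$ and the bracket contains a zero. Define its *mass* by $\mu=\int_a^bg^2$. The Lipschitz condition gives
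$$\max_{[a,b]}|g|\le C\mu^{1/3}.\tag{5}$$
Once $\mu\le T^{-3/2}$, the remaining regret is therefore $O(1)$. So we need only consider sweeps that begin by round $T$, with $\mu>T^{-3/2}$ and no earlier wrong signal. We let the last of them run to completion.

Condition on the start of such a sweep, at time $t$, and put $H=t\mu$. Primes denote values at its end. Let stage $j$ begin at time $t_j$ and probe at $y_j$.

*The cost of a sweep.* All steps but the last have length $v/t_j$, so $\sum_j1/t_j\le1/v+1$. By lemma 4.1, the conditional mean of $t_{j+1}$ is at most $t_j+C$. Hence $t_j\exp(-C\sum_{i<j}1/t_i)$ is a supermartingale, and $\mathbb Et'\le C_0t$ for a constant $C_0\ge1$.

A stage has conditional expected cost at most $Cg(y_j)^2+C/t_j^2$. For a full step,
$$g(y_j)^2\le\frac{2t_j}{v}\int_{\text{step }j}g^2+\frac C{t_j^2}.$$
For a short final step, integrate instead over the last $v/t_j$ of the starting bracket. If that bracket is shorter than $v/t_j$, its zero gives $g(y_j)^2\le C/t_j^2$. The terms $C/t_j^2$ sum to $O(1)$ over the whole game. Apart from them, the expected cost of the sweep is at most $C\mu\,\mathbb Et'\le CH$. It remains to show that $\mathbb E\sum_{\rm sweeps}H=O(L^2)$.

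*Silent blocks.* Divide the starting bracket into $q=\lceil8C_0\rceil$ consecutive blocks of equal mass. Call a stage *internal* to a block if its step lies in the block's interior. Let $S_B$ be the event that the sweep crosses all of block $B$ with no signal at an internal stage.

On this event, the internal steps cover $B$ except for two end pieces of length at most $v/t$. Also $g(y_j)^2$ is at least half the mean of $g^2$ over step $j$, less $C/t^2$. Using $t_j\ge t$ and (5), we get
$$512L\sum_{\rm internal}p(y_j)\ge\frac tv\Big(\frac{\mu}{2q}-\frac{C\mu^{2/3}}t-\frac C{t^2}-\frac{64}{T^4}\Big).$$
Call the sweep *idle* if $\mu\le C_1/t^2$. If $C_1$ is a large enough constant and the sweep is not idle, the right side is at least $H/(4q)$.

At an internal stage,
$$\mathbb E[t_{j+1}\mathbf 1\{\text{no signal}\}\mid\text{past}]\le t_j(1-p(y_j))+C\le t_je^{-p(y_j)+C/t_j}.$$
We may therefore multiply the supermartingale above by $e^{p(y_j)}\mathbf 1\{\text{no signal}\}$ at each internal stage, and it remains a supermartingale. The product of these extra factors is itself a supermartingale. For a sweep that is not idle, optional stopping gives
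$$\Pr(S_B)\le e^{-cH/L},\qquad\mathbb E[t';S_B]\le C_0te^{-cH/L}.\tag{6}$$

*Progress.* The new bracket has been crossed entirely, with no signal in its interior. If $\mu'>2\mu/q$, it contains a whole block $B$, and $S_B$ has occurred. So (6) gives
$$\mathbb EH'\le C_0H\big(2/q+qe^{-cH/L}\big).$$
This is at most $H/2$ when $H\ge C_2L$, for a suitable constant $C_2$.

Suppose instead that $H<C_2L$ and the sweep is not idle. Take a block $B$ that is neither first nor last. If $S_B$ fails, the new bracket omits the interior of the first block or of the last. By (6), we have $\mu'\le(1-1/q)\mu$ with probability at least $cH/L$.

Now let $\Psi=H+AL\max(0,\ln(T^2\mu))$, where $A$ is a large constant. In every sweep $\mu'\le\mu$ and $\mathbb EH'\le C_0H$. In the two cases just treated it follows that $\mathbb E\Psi'-\Psi\le-H/2$. An idle sweep has $H\le C_1/t$. So in all cases
$$\mathbb E\Psi'-\Psi\le-H/2+C/t.$$
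The potential $\Psi$ is nonnegative and is initially $O(L^2)$. The starting times of the sweeps are distinct integers at most $T$. Summing gives $\mathbb E\sum H=O(L^2)$. □

## 5 A Note on Fast Opponents

Suppose the player could set the rate freely before each play. A round is then one lob and one pass at the same rate. The algorithm of section 3 can jump to each query point, so that every round is a resting round.

**Proposition 5.1** *With free jumps, that algorithm has $\mathbb ER_T=O(\log T\log\log T)$ against every single-crossing opponent.*

**Proof.** Consider the gamblers with an empty initial list who give each of the $m$ query points its correct level, in the sense of section 6. Each finite correct level is $O(L)$ and can be drawn directly as an offset. So these gamblers have probability at least $e^{-Cm\ln L}$.

Since $\hat x_t=x_t$, lemma 6.2 applies without monotonicity. With its mirror image it gives $\sum g(x_t)^2\le C(m\ln L+Z^++Z^-)$. By lemma 6.1, only the first $C(L+Z)$ queries need be counted, as in theorem 3.1. □

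The loss in theorem 2.1 is thus caused by the opponent's slowness. For single-crossing curves, slowness multiplies the minimax regret by at least $c\log T/(\log\log T)^2$.

## 6 Appendix: Binary Search with Travel

Call a nonnegative random variable $Z$ *light* if $\Pr(Z>z)\le e^{-z}$ for all $z\ge0$. We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $a$ with probability at most $1/a$. In particular, the logarithm of its supremum is light. Below, $m\ge1$ is the number of queries begun by round $T$.

**Lemma 6.1** *Let $g$ be single-crossing at $\theta$. There is a light $Z$ such that, for every integer $d\ge1$, after $6\lceil2(d+Z)\rceil$ completed queries the player stays within $2^{-d}$ of $\theta$.*

**Proof.** Regard the answer $+$ as correct at $z>\theta$, and $-$ as correct at $z\le\theta$. During a query at $z\le\theta$, the plus fund bets only where $g\le0$. By Hoeffding's lemma, a round multiplies each gambler's wealth by a factor whose conditional mean is at most $e^{\lambda_t\beta_t-\lambda_t^2/2}\le e^{\beta_t^2/2}$. By (3) and Ville's inequality, the answer is wrong with conditional probability less than $1/30$. The case $z>\theta$ is symmetric.

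A move thus uses a wrong answer with conditional probability at most $1/10$. If a query never ends, continue the walk fictitiously with correct answers.

Let $I_0\supset I_1\supset\cdots$ be the chain of intervals followed when all answers are correct. Each contains $\theta$. After $j$ moves, let $D_j$ be the depth of the smallest chain interval containing the current interval, minus the tree distance between the two. A move with correct answers increases $D_j$ by 1, and any move changes it by $\pm1$. Since $0.9e^{-1}+0.1e<e^{-1/2}$, the process $e^{j/2-D_j}$ is a supermartingale. Hence $D_j\ge j/2-Z$ for all $j$, with $Z$ light.

After move $j_0=\lceil2(d+Z)\rceil$, all queries lie in $I_d$. The depth at that moment is at most $j_0$, so one of the next $j_0$ moves descends, from some interval $[a,b]$. A player to the left of $I_d$ can receive the answer $-$ at $a$ only by arriving there. Likewise, a player to the right of $I_d$ can receive $+$ at $b$ only by arriving there. After this move the player is in $I_d$, and it never leaves. □

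The next lemma limits the stakes of any group of gamblers who bet conservatively. The group may be selected after the game has been played.

**Lemma 6.2** *There is a light $Z^+$ for which the following holds for all $T$. If gamblers of total probability at least $e^{-D}$ use the same stakes $\lambda_t\le g_+(x_t)/3$ through round $T$, then*
$$\sum_{t\le T}\lambda_t^2\le2D+5m+Z^++1.$$

**Proof.** In one query the fund grows by a factor of at most $60e^{1/3}<e^5$. Hence
$$\sum(\lambda_tY_t-\lambda_t^2)\le D+5m.$$
Put $\xi_t=Y_t-g(x_t)-\beta_t$. By Hoeffding's lemma, the average of $\exp\sum(-\lambda_t\xi_t-\lambda_t^2/2)$ over all gamblers is a supermartingale. Let $Z^+$ be the logarithm of its supremum. For the selected group,
$$\sum(-\lambda_t\xi_t-\lambda_t^2/2)\le D+Z^+.$$
Add the two inequalities. The resulting summand is $\lambda_tg(x_t)+\lambda_t\beta_t-\frac32\lambda_t^2$, which is at least $\lambda_t^2-\beta_t^2/2$. Now use (3). □

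Put $K=\lceil\log_2T\rceil$. The *correct level* of $x$ is the least $\ell\in\{0,\dots,K\}$ with $2^{-\ell}\le g(x)$, or $\infty$ if there is none. Guessing levels separately would cost a factor of $\log K$ in the exponent. Monotonicity removes that factor.

**Lemma 6.3** *Let $g$ be monotone. For any sequence of $M$ distinct marks in $[0,1]$, a gambler assigns all their levels correctly with probability at least $e^{-C(M+L)}$.*

**Proof.** A correct level of $\infty$ is chosen with probability at least $1/4$. For a mark whose correct level is finite, let $d_i$ be the distance from that level to the set consisting of 0 and all earlier finite correct levels. By monotonicity, this distance is attained at 0 or at the level of a neighboring mark. If the earlier levels are correct, this one is therefore correct with probability at least $c(1+d_i)^{-2}$.

For $s>0$, the levels with $d_i\ge s$ lie in $[s,K]$ and are at least $s$ apart. So the $j$th largest $d_i$ is at most $K/j$. Consequently
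$$\prod_i(1+d_i)\le\prod_{j=1}^M\Big(1+\frac Kj\Big)=\binom{K+M}{M}\le2^{K+M}.\qquad\square$$

Query points provide marks for the resting rounds. It remains to show that a short, easily guessed list provides for all the rounds spent traveling.

**Lemma 6.4** *Let $g$ be monotone. For every history through round $T$ there is an initial list of $O(L)$ distinct marks in $[0,1]$, of probability at least $e^{-C(m+L)}$, for which*
$$\sum_{t\le T}g_+(x_t)^2\le Cm+C\sum_{\text{betting }t\le T}g_+(\hat x_t)^2 .$$
*A term on the right is zero if $\hat x_t$ does not exist.*

**Proof.** Fix $0<u<1$ and write $U=\{g>u\}=(y,1]$, ignoring values of $u$ for which $U$ is empty. Let $N'$ count the rounds with $x_t\in U$. Let $N$ count those among them that are rightward or resting. We first bound $N'$ by $N$. We then choose marks, independently of $u$, so that most of these $N$ rounds have $\hat x_t\in U$.

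*Return journeys.* Let $\phi(x)=e^{(x-y)_+/v}-1$ and $\Phi_t=t\phi(x_t)$. Then
$$\Phi_{t+1}-\Phi_t=\phi(x_{t+1})+t\big(\phi(x_{t+1})-\phi(x_t)\big).$$
This is at most $-1$ for a full leftward step within $U$. It is zero when both positions are outside $U$, and it never exceeds $2e^{1/v}$. Each query has at most one short step and at most one step entering or leaving $U$. Summing over rounds gives
$$N'+T(x_{T+1}-y)_+\le C(N+m).\tag{7}$$

*The density of travel.* Let query $i$ begin at time $t_i$ and traverse the interval $J_i$, counting positions up to $x_{T+1}$. Append $J_{m+1}=[0,x_{T+1}]$, with $t_{m+1}=T$. Let $X$ be the greatest position reached, and set
$$f=\sum_{i\le m+1}t_i\mathbf 1_{J_i},\qquad F(y)=\int_y^1f.$$
Steps of query $i$ have length at most $1/t_i$. Hence (7) gives
$$F(y)\le N'+m+T(x_{T+1}-y)_+\le C(N+m).\tag{8}$$
Conversely, while query $i$ is moving we have $v\ln(t/t_i)\le1$, so its full steps have length at least $c/t_i$. The number of moving rounds in any interval $I$ is therefore at most
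$$m+C\int_If.\tag{9}$$

For each $i$, the union $J_i\cup\dots\cup J_{m+1}$ is an interval containing 0. Thus $1\le f\le(m+1)T$ on $[0,X]$. Moreover, if $J_i$ has left endpoint $z>0$, then $f\ge t_i$ just to the left of $z$. Reading from left to right, each $J_i$ therefore contributes at most $\ln2$ to the upward variation of $\ln f$. Here we ignore the values of $f$ at the finitely many endpoints. It follows that $\ln f$ has total variation $O(m+L)$ on $(0,X)$.

*The list.* Let $\alpha\in(0,1)$ be a small constant, fixed below. Define $z_0>z_1>\dots>z_J$ by $F(z_j)=(1+\alpha)^j$, continuing as long as this value is at most $F(0)$. If $F(0)<1+\alpha$, use the empty list. Since $m\le T$, we have $J=O(L)$.

For $j\ge1$, put $\gamma_j=z_{j-1}-z_j$ and $e_j=\lceil\log_2(1/\gamma_j)\rceil$. Choose for $p_j$ a multiple of $2^{-e_j}$ in $[z_j,z_{j-1})$.

If $f_j$ is the mean of $f$ on this interval, then $\gamma_j=\alpha(1+\alpha)^{j-1}/f_j$. The sum of $|\ln f_j-\ln f_{j-1}|$ over $j\ge2$ is at most twice the variation of $\ln f$. Also $e_1=O(L)$. Hence
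$$\sum_{j\ge1}|e_j-e_{j-1}|=O(m+L).$$
With $\gamma_0=1$, we have $|p_j-p_{j-1}|\le\gamma_j+\gamma_{j-1}$. So the offset that produces $p_j$ is at most $3+2^{1+e_j-e_{j-1}}$ in absolute value. Multiplying the probabilities of $J$ and of all the offsets shows that the list has probability at least $e^{-C(m+L)}$.

*Coverage.* Call a betting round *missed* if $x_t\in U$ but there is no mark in $(y,x_t]$. Resting rounds are never missed.

Suppose $F(y)>1+\alpha$, and let $j$ be the largest index with $z_j>y$. Then $j\ge1$, $p_j\in U$, and $F(p_j)\ge F(y)/(1+\alpha)^2$. So all missed rounds lie in $(y,p_j)$, an interval on which $\int f\le2\alpha F(y)$. If instead $F(y)\le1+\alpha$, then $\int_Uf\le2$.

By (8) and (9), the number of missed rounds is in either case at most $Cm+C\alpha N$, with $C$ independent of $\alpha$. Fix $\alpha$ so that $C\alpha\le1/2$. Together with (7), this gives
$$\#\{t\le T:g(x_t)>u\}\le Cm+C\,\#\{\text{betting }t\le T:g(\hat x_t)>u\}.$$
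Multiply by $2u$ and integrate over $0<u<1$. □
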